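# Optimal Transport as a Likelihood: A Maurey Inequality for Arbitrary Targets and A Priori Bounds for Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the semidual objective of quadratic optimal transport satisfies the basic inequality of a log-likelihood ratio. For a Gaussian reference and any target in a ball of radius $R$, in any dimension, the excess loss $Z$ of any potential obeys $\mathbb E\,e^{-Z/(6R)}\le 1$. This is Maurey's property $(\tau)$ for targets that may be multimodal or singular. It implies that entropy minus a multiple of the squared Wasserstein distance is convex. It also implies that the semidual loss is mixable, so that conditional Brenier maps can be learned with bounded regret from arbitrary data.

We then show that the optimal transport filter with $N$ samples can lose the true filter in $O(\log N)$ steps, although its model class contains every exact map. For minorized Lipschitz transition densities, a fixed reference and an assimilation window of constant length remove this failure. For every observation model, the error is then bounded uniformly in time by a statistical term plus the approximation error of the *true* filter. A second filter learns from one trajectory of an unknown process, without stationarity or mixing.

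**Key words.** Nonlinear filtering, optimal transport, property $(\tau)$, mixability, simulation based inference.

**MSC codes.** 49Q22, 60E15, 60G35, 62G05.

## 1. Introduction

This paper shows that the objective used to learn optimal transport (OT) maps behaves like a log-likelihood, however irregular the target is. From this we derive error bounds for OT filters whose hypotheses refer to the true model and not to the measures the algorithm produces.

Consider a hidden Markov model and its posteriors,
$$U_0\sim\pi^0,\qquad U_t\sim a(\cdot\mid U_{t-1}),\qquad Y_t\sim h(\cdot\mid U_t),\qquad \pi^t:=\mathrm{Law}(U_t\mid Y_{1:t}).\tag{1.1}$$
The OT filter (OTF) of [2] approximates $\pi^t$ from simulations alone. At each step it draws $N$ state–observation pairs from its current forecast and fits a conditional Brenier potential in a class $\mathcal F$. It then evaluates the fitted map at the actual observation.

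Al-Jarrah, Hosseini, Jin, Martino and Taghvaei [1] analyzed this method. For parametric classes they bound the error by a bias term plus $N^{-1/4}$, and they improve the rate to $(\log N/N)^{1/2}$ under further hypotheses. Two features keep these bounds from being guarantees that can be read off from the model.

First, the fast rate needs smooth, strongly convex potentials. It also needs Poincaré inequalities for the reference, for every conditional, and for the law of the observation. These conditions degenerate for well-separated modes and sharp likelihoods, the situations that motivate OTF. Whether the Poincaré conditions are needed is left open in [1, Sec. 2.3.2].

Second, the bias is measured against the exact map for the algorithm's own forecast, as noted in [1, Sec. 3.2.1]. It is therefore unclear whether a class that represents the true filter makes OTF accurate.

### 1.1. Summary of contributions

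**(i) *A Maurey inequality for arbitrary targets.*** Let $\eta$ be the standard Gaussian on $\mathbb R^n$, let $\nu$ be any law on a ball of radius $R$, and let $\phi^\dagger$ be the Brenier potential from $\eta$ to $\nu$. Our main result, Theorem 2.2, gives
$$\int e^{-(\phi-\phi^\dagger)/(6R)}\,d\eta\ \int e^{-(\phi^*-\phi^{\dagger*})/(6R)}\,d\nu\ \le\ 1$$
for every competing potential $\phi$. The best possible constant lies between $\sqrt{2\pi}R$ and $6R$. The theorem also covers semi-log-concave references with a Poincaré inequality.

**(ii) *Learning from arbitrary data.*** The semidual loss is mixable. On every data sequence, an explicit estimator has total loss within $6R\log|\Theta|$ of the best member of any finite family $\Theta$ (Theorem 2.5). No independence, smoothness or convexity of the family is needed.

**(iii) *A priori bounds for filtering.*** OTF can fail in a linear Gaussian model with a correctly specified one-parameter class (Proposition 3.1). A windowed variant satisfies a time-uniform oracle inequality against the true filter, for any observation kernel (Theorem 3.3). Theorem 3.5 treats unknown dynamics.

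### 1.2. Literature survey

Property $(\tau)$ is due to Maurey [3] and is closely tied to Talagrand's transport inequality [4]. Bregman-cost versions are known for log-concave measures [5]. A one-sided form holds for moment measures, where the reference $e^{-\phi^\dagger}$ depends on the target [6]. Here one reference serves all targets.

The closest precursor is the variance inequality of Delalande and Mérigot [7] for the Kantorovich functional; see [8] for an entropic version and [9] for other sources. Lemma SM1.2 belongs to this family. What is new is its constant, its stability under tilts of the reference, and the passage from it to an exponential inequality. Recent work [10, 11] uses Bochner-type identities to prove sharp stability in $W_2$, a different estimate from ours.

Fast rates for smooth maps are developed in [12, 13, 1], and the semi-discrete case is treated in [14]. Mixability and the aggregating algorithm are Vovk's [15]. Inequalities of the form $\mathbb Ee^{-Z/B}\le1$ are called central conditions in [16]. On the line, with a uniform reference, the semidual loss is equivalent to the continuous ranked probability score. That score and its sliced versions are mixable [17, 18]. We know of no earlier mixability result for the multivariate semidual loss.

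For transport filters, [19] proves convergence of the particle system to its mean-field limit. The analysis in [20], like that in [1], measures the fitting error at the fitted filter. Filters are learned from trajectories with strictly proper scoring rules in [21]. Theorem 3.5 gives a finite-sample Wasserstein bound for a procedure of that kind.

### 1.3. Notation

We write $\nu(f)=\int f\,d\nu$, $\#$ for push-forward, $\mathrm{KL}$ for relative entropy, and $W_p$ for the Wasserstein distances. Observation spaces $\mathcal Y$ are standard Borel. The covering number $\mathcal N(\delta,\mathcal F)$ is the smallest size of a subset of $\mathcal F$ that is $\delta$-dense in the supremum norm. Empirical minimizers are assumed to exist and to be chosen measurably.

### 1.4. Outline of the article

Section 2 states the inequality and its statistical consequences. Section 3 treats filtering, and Section 4 discusses limitations. The proofs are in the Supplementary Materials (SM).

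## 2. A likelihood inequality for conditional OT

### 2.1. Problem setup

Let $\mathcal U\subset\mathbb R^n$ be a compact set, not necessarily convex, inside the ball of radius $R$ about the origin.

**Assumption 2.1.** The reference is a probability measure $\eta=e^{-V}dx$ with $V\in C^\infty(\mathbb R^n)$, and:

1. $\nabla^2V\succeq-\kappa I$ for some $\kappa\ge0$, and $\eta(|\nabla V|)<\infty$;
2. $\mathrm{Var}_\eta(f)\le C_{\rm PI}\,\eta(|\nabla f|^2)$ for all bounded Lipschitz $f$.

This assumption is in force throughout, and it gives $\eta$ a finite second moment. Define
$$B:=3R\sqrt{C_{\rm PI}}\,\big(2+\sqrt{\kappa C_{\rm PI}}\big),\qquad M:=R\max\big\{\eta(|\nabla V|),\,C_{\rm PI}^{-1/2}\big\}.$$
Then $BM\ge6R^2$. For the standard Gaussian, $B=6R$ and $M\le R\sqrt n$.

A *potential* is a lower semicontinuous function $\psi:\mathcal U\to(-\infty,\infty]$ that is not identically infinite. It need not be convex. Its conjugate
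$$\psi^*(x):=\max_{u\in\mathcal U}\{\langle x,u\rangle-\psi(u)\}$$
is convex and $R$-Lipschitz. Wherever $\psi^*$ is differentiable, the maximizer is unique and equals $T_\psi(x):=\nabla\psi^*(x)$. Set $\nu_\psi:=T_\psi\#\eta$.

By Brenier's theorem [22], each $\nu\in\mathcal P(\mathcal U)$ equals $\nabla\phi^\dagger\#\eta$ for a unique convex $\phi^\dagger$ with $\phi^\dagger(0)=0$. Let $\psi^\dagger=\psi^\dagger[\nu]$ be the Legendre transform of $\phi^\dagger$ restricted to $\mathcal U$. Then $\psi^{\dagger*}=\phi^\dagger$, $\nu=\nu_{\psi^\dagger}$ and $\psi^\dagger\in L^1(\nu)$. By Arzelà–Ascoli and uniqueness, $\phi^\dagger$ depends continuously on $\nu$. All these objects are therefore measurable when $\nu$ is a conditional law.

The semidual loss and its excess risk are
$$\ell_\psi(u):=\psi(u)+\eta(\psi^*),\qquad \mathcal E(\nu,\psi):=\nu(\ell_\psi)-\mathcal C(\nu),$$
where
$$\mathcal C(\nu):=\min_\psi\nu(\ell_\psi)=\nu(\ell_{\psi^\dagger})=\max_{X\sim\eta,\ U\sim\nu}\mathbb E\langle X,U\rangle .$$
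All losses are bounded below by $-R\,\eta(|x|)$.

We also use the Lipschitz envelopes $\psi^{\Lambda}(u):=\min_{u'\in\mathcal U}\{\psi(u')+\Lambda|u-u'|\}$. They increase to $\psi$ as $\Lambda\to\infty$, and the definition gives
$$0\le(\psi^\Lambda)^*(x)-\psi^*(x)\le2R\,(|x|-\Lambda)_+ .\tag{2.1}$$

### 2.2. Statement of main results and overview of proofs

#### 2.2.1. The inequality

**Theorem 2.2.** *Let $\psi_0,\psi_1$ be potentials, let $X\sim\eta$ and $U\sim\nu_{\psi_0}$ be independent, and put*
$$Z:=\psi_1^*(X)+\psi_1(U)-\psi_0^*(X)-\psi_0(U).$$
*Then*
$$\mathbb E\,e^{-Z/B}\le1,\tag{2.2}$$
$$\mathbb E\,e^{-Z/(4B)}\le\exp\Big(-\frac{\|T_{\psi_1}-T_{\psi_0}\|_{L^1(\eta)}^2}{48\pi BM}\Big).\tag{2.3}$$

Taking $\psi_0=\psi^\dagger[\nu]$ covers every target $\nu$. Inequality (2.2) corresponds to the fact that a likelihood ratio has mean at most one, and (2.3) to the bound on a Hellinger affinity.

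To see the link with [3], put $c(x,u)=\phi^\dagger(x)+\psi^\dagger(u)-\langle x,u\rangle$ and $Qg(u)=\inf_x\{g(x)+c(x,u)\}$ for bounded Borel $g$. With $\psi_1=\psi^\dagger-Qg$, inequality (2.2) gives
$$\eta(e^{-g/B})\,\nu(e^{Qg/B})\le1.$$
Maurey's Gaussian theorem is the same statement for $\nu=\eta$, where $c=|x-u|^2/2$ and $B=2$.

The proof has two steps. The second variation of $\psi\mapsto\eta(\psi^*)$ is formally a Dirichlet form with weight $(\nabla^2\psi^*)^{-1}$. The Hessian $\nabla^2\psi^*$ has no pointwise bound, but it is the derivative of a field bounded by $R$. One integration by parts moves that derivative onto a test function, where Bochner's formula controls it. We then integrate the resulting variance inequality along the path on which $e^{-\psi/B}$ is affine.

**Remark 2.3 (Sharpness).** Let $n=1$, let $\eta$ be symmetric, and take $\mathcal U=\{\pm R\}$, $\psi_0=0$ and $\psi_1(u)=-\theta u$. As $\theta\to0$,
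$$\mathbb Ee^{-Z/B}=1-\frac{Re^{-V(0)}}{B}\theta^2+\frac{R^2}{B^2}\theta^2+o(\theta^2).$$
Any constant for which (2.2) holds is therefore at least $Re^{V(0)}$. This equals $\sqrt{2\pi}R$ for the Gaussian, and $\sqrt{2\pi}Re^{z^2/2}$ for an equal mixture of $N(\pm z,1)$. A bottleneck in the target costs nothing, while one in the reference makes the constant large. For this reason our filters do not use the forecast as the reference.

**Corollary 2.4.** *Let $\nu\in\mathcal P(\mathcal U)$ and let $\psi$ be a potential.*

1. *(Transport–entropy inequality.)*
$$\frac{W_1(\nu,\nu_\psi)^2}{4\pi M}\le\frac{\|T_\psi-\nabla\phi^\dagger\|^2_{L^1(\eta)}}{4\pi M}\le\mathcal E(\nu,\psi)\le B\,\mathrm{KL}(\nu\,\|\,\nu_\psi).$$
2. *(Convexity.) For any $m\in\mathcal P(\mathcal U)$, the functional $\nu\mapsto B\,\mathrm{KL}(\nu\|m)-\frac12W_2^2(\eta,\nu)$ is convex under mixtures.*
3. *(Change of target.) If $|d\nu'/d\nu-1|\le\epsilon\le1$, then $\mathcal E(\nu',\psi)\le2\,\mathcal E(\nu,\psi)+2B\epsilon^2$.*
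4. *(Mixability.) Let $(\psi_\theta)$ be countably many continuous potentials with probability weights $\rho(\theta)$, and set*
$$\bar\psi:=-B\log\sum_\theta\rho(\theta)\,e^{-\ell_{\psi_\theta}/B}.\tag{2.4}$$
*Then $\bar\psi$ is continuous and $\ell_{\bar\psi}\le\bar\psi$ on $\mathcal U$.*

#### 2.2.2. Arbitrary data

Let $\Theta$ be countable, with positive probability weights $\rho$. In round $i$, each candidate $\theta$ proposes a continuous potential $\psi_{\theta,i}$. The proposal may depend on a covariate $y_i$ and on the past. The estimator $\widehat\psi_i$ is the aggregate (2.4) of these proposals, with weights
$$\rho_i(\theta)\ \propto\ \rho(\theta)\exp\Big(-\frac1B\sum_{j<i}\ell_{\psi_{\theta,j}}(u_j)\Big).\tag{2.5}$$
The point $u_i\in\mathcal U$ is then revealed.

**Theorem 2.5.** *For every sequence of proposals and points, every $N$ and every $\theta\in\Theta$,*
$$\sum_{i=1}^N\ell_{\widehat\psi_i}(u_i)\ \le\ \sum_{i=1}^N\ell_{\psi_{\theta,i}}(u_i)+B\log\frac1{\rho(\theta)}.$$

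If the data are random, let $\nu_i$ be the law of $u_i$ given everything known when $\widehat\psi_i$ is formed. Taking expectations gives an oracle inequality with leading constant one:
$$\frac1N\sum_{i=1}^N\mathbb E\,\mathcal E(\nu_i,\widehat\psi_i)\le\inf_\theta\Big\{\frac1N\sum_{i=1}^N\mathbb E\,\mathcal E(\nu_i,\psi_{\theta,i})+\frac{B\log(1/\rho(\theta))}{N}\Big\}.$$
It holds under any dependence between rounds. Corollary 2.4(1) converts it into a bound on maps and conditional laws.

#### 2.2.3. Independent data

For Section 3 we also record what (2.3) gives for the empirical semidual estimator of [1]. Let $\nu\in\mathcal P(\mathcal Y\times\mathcal U)$, with conditional Brenier maps $T^\dagger(y,\cdot)$ from $\eta$ to $\nu(\cdot\mid y)$. Let $\mathcal F$ be a class of real Borel functions $\psi(y,u)$ that are continuous in $u$. From independent samples $(y_i,u_i)\sim\nu$ and $x_i\sim\eta$, compute
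$$\widehat\psi\in\arg\min_{\psi\in\mathcal F}\ \frac1N\sum_{i=1}^N\big[\psi^*(y_i,x_i)+\psi(y_i,u_i)\big],\tag{2.6}$$
where conjugation acts on the second variable. Put
$$r_N(\mathcal F):=\inf_{\delta>0}\Big\{\delta+\frac{B\log\mathcal N(\delta,\mathcal F)}N\Big\}.$$

**Corollary 2.6.** *For every $\nu$,*
$$\mathbb E\!\int\|T_{\widehat\psi(y,\cdot)}-T^\dagger(y,\cdot)\|^2_{L^1(\eta)}\,d\nu_{\mathcal Y}\le320M\Big[\inf_{\psi\in\mathcal F}\int\mathcal E\big(\nu(\cdot\mid y),\psi(y,\cdot)\big)d\nu_{\mathcal Y}+r_N(\mathcal F)\Big].$$

For a class that is Lipschitz in $p$ bounded parameters, $r_N=O(p\log N/N)$. In this norm, which controls $W_1$, the fast rate thus needs no Poincaré inequality for the conditionals or for $\nu_{\mathcal Y}$. The $L^2(\eta)$ norm of [1] cannot be kept at this level of generality: for discrete targets the squared $L^2$ error is of order $N^{-1/2}$ in the minimax sense [14].

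### 2.3. An example application

We take a noiseless version of the bimodal benchmark in [1, Sec. 4.2], in an unknown frame. Let $\mathcal U$ be the unit ball and $\eta$ the standard Gaussian. Suppose that, for an unknown orthogonal matrix $O$, the law of $OU$ is invariant under coordinate sign changes, and that $Y_j=(OU)_j^2/2$.

The posterior is uniform on the vertices of the box
$$K_O(y)=O^\top\prod_j\big[-\sqrt{2y_j},\sqrt{2y_j}\big].$$
It has up to $2^n$ atoms and no density. Its Brenier potential is the support function of the box.

Let $\mathcal F$ consist of the functions $\Lambda\,\mathrm{dist}(u,K_O(y))$ as $O$ varies, with $\Lambda=\sqrt n+\sqrt{2\log N}$. By (2.1) and Gaussian concentration, the bias is at most $3/N$. Moreover $\log\mathcal N(\delta,\mathcal F)\le n^2\log(1+2\Lambda/\delta)$. The mean squared $W_1$ error of the learned posterior is therefore $O(n^{5/2}\log(nN)/N)$.

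## 3. A priori error analysis for OTF

### 3.1. Problem setup

Consider (1.1) with states in $\mathcal U$, and fix a window length $w\ge1$. For $t\ge1$ put $s=\max\{t-w,0\}$. Given $\mu\in\mathcal P(\mathcal U)$, let $P_\mu$ be the law of $(Y_{s+1:t},U_t)$ when $U_s\sim\mu$. Write $P^{\mathcal Y}_\mu$ for its first marginal and $\mathcal T_y[\mu]$ for its conditionals, so that $\pi^t=\mathcal T_{Y_{s+1:t}}[\pi^s]$.

The *windowed OTF* starts from $\widehat\pi^0=\pi^0$. At time $t$ it does the following.

1. Draw $N$ independent pairs from $P_{\widehat\pi^s}$ and $N$ independent points from $\eta$.
2. Solve (2.6) over a class $\mathcal F_t$ to obtain $\widehat\psi_t$.
3. Set $\widehat\pi^t=T_{\widehat\psi_t(Y_{s+1:t},\cdot)}\#\eta$.

Each $\widehat\pi^t$ is the image of $\eta$ under a single map. Hence only $w$ maps are stored, and the cost of drawing independent samples does not grow with $t$.

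We measure approximation by the *true bias*
$$b:=\sup_{t\ge1}\ \mathbb E\,\inf_{\psi\in\mathcal F_t}\int\mathcal E\big(\mathcal T_y[\pi^s],\psi(y,\cdot)\big)\,P^{\mathcal Y}_{\pi^s}(dy).\tag{3.1}$$
It depends on the model and the classes, and not on any output of the algorithm. The infimum lies inside the expectation, so the comparison potential may depend on the entire past. All expectations below are taken over the real observations and any training samples.

### 3.2. Statement of main results and overview of proofs

#### 3.2.1. Failure of one-step updates

Consider the linear Gaussian model on $\mathbb R^2$
$$U_t(1)=12\,U_{t-1}(2)+V_t(1),\qquad U_t(2)=V_t(2),\qquad Y_t=U_t(1)+W_t,$$
with independent $U_0,V_t\sim N(0,I)$ and $W_t\sim N(0,145/3)$. Its exact filter forgets the initial law completely in two steps. Take the class
$$\phi_\theta(y,v)=\tfrac14v_1^2+\tfrac12v_2^2+\tfrac34yv_1+\theta(v_1+v_2),\qquad|\theta|\le1.$$

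**Proposition 3.1.** *At every time, $\nabla_v\phi_0$ is the exact Brenier map from the true forecast to the true posterior. Nevertheless, the OTF of [1, Sec. 3.2], which uses one-step updates and its own forecast as the reference, satisfies*
$$\mathbb E\,W_1(\widehat\pi^t,\pi^t)\ge\frac1{70}\qquad\text{for all }N\ge1\text{ and all }t\ge1+\log_4N.$$

The class is convex and one-dimensional, and its members are smooth and strongly convex. The forecasts and posteriors are Gaussian with time-independent covariances. The result does not contradict [1], whose bias term becomes of order one here. The mechanism resembles the divergence of fitted value iteration [23]: projection onto the class moves an error into a direction that the dynamics amplify.

#### 3.2.2. Assimilation windows

**Assumption 3.2.** The transition kernel is $a(du'\mid u)=p(u,u')\,m(du')$ for some $m\in\mathcal P(\mathcal U)$. For constants $c\in(0,1)$ and $L>0$,
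$$c\le p\le1/c,\qquad|p(u,u')-p(\tilde u,u')|\le L|u-\tilde u|.$$

The first condition is the minorization used in [1, Sec. 3.2.2]. The observation kernel is arbitrary and may be noiseless.

**Theorem 3.3.** *Suppose that Assumption 3.2 holds and that*
$$(1-c^2)^{w-1}\le\frac{c^4}{102\,L\sqrt{BM}}.\tag{3.2}$$
*Then the windowed OTF satisfies*
$$\sup_{t\ge1}\ \mathbb E\,W_1(\widehat\pi^t,\pi^t)^2\le\frac{2560\,M}{c^4}\Big(b+\sup_tr_N(\mathcal F_t)\Big).$$

The required window does not depend on $N$, $t$, the classes or the likelihood. For correctly specified $p$-parameter classes, the $W_1$ error is $O(\sqrt{p\log N/N})$ uniformly in time.

The key step is Corollary 2.4(3). It bounds the bias that the algorithm faces by the true bias plus a term *quadratic* in the inherited error. The window makes the coefficient of that term less than one, and the recursion closes.

**Remark 3.4 (The window cannot be dropped).** Let $\eta$ be the standard Gaussian and $\mathcal U=\{(s_1,s_2/100):s_1,s_2=\pm1\}$. Let $m=\pi^0$ be uniform, let $p=1+s_1's_2/2$, and let the observations be constant. Assumption 3.2 holds, and $\pi^t$ is uniform. Take $w=1$ and
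$$\psi_\theta(u)=-\theta(u_1+10u_2),\qquad0<\delta\le\theta\le1/10.$$

Put $g(z)=\mathbb P(|N(0,1)|\le z)$, so that $0.68z\le g(z)\le0.8z$ on $[0,1]$. Then $b\le0.8\delta^2$. At each fixed $t$, as $N\to\infty$, the fitted parameter converges to the minimizer $\theta_t$ of a strictly convex risk with derivative
$$g(\theta)+\tfrac1{10}g(10\theta)-\tfrac12g(10\theta_{t-1}),\qquad\theta_0=0.$$
Thus $\theta_1=\delta$ and $\theta_t\ge\min\{2\theta_{t-1},1/10\}$. The $W_1$ error eventually exceeds $0.06$, however small $\delta$ is. So the conclusion of Theorem 3.3 fails for $w=1$.

#### 3.2.3. Unknown dynamics

Now let $(U_t,Y_t)_{t\ge1}$ be any process with $U_t\in\mathcal U$, and let $\pi^t=\mathrm{Law}(U_t\mid Y_{1:t})$. The law of the process is unknown, and we see one trajectory whose states are disclosed after a delay $k\ge1$. At time $t$ we therefore know $Y_{1:t}$ and $U_{1:t-k}$.

Each $\theta\in\Theta$ is a candidate filter, given by continuous potentials $\psi_{\theta,t}$ that are measurable functions of $Y_{1:t}$. Following [24], we run (2.5) separately on each residue class of $t$ modulo $k$. We then set $\widehat\pi^t=\nu_{\widehat\psi_t}$.

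Write $\pi^{t,k}=\mathrm{Law}(U_t\mid Y_{1:t},U_{1:t-k})$. Over a horizon $T$, define the forgetting coefficient
$$f_k:=\frac1T\sum_{t=1}^T\min\Big\{B\,\mathbb E\,\mathrm{KL}(\pi^{t,k}\|\pi^t),\ \ \eta(|x|^2)^{1/2}\,\mathbb E\,W_2(\pi^{t,k},\pi^t)\Big\}.$$

**Theorem 3.5.** *For every process, every $T$ and every $\theta\in\Theta$,*
$$\frac1T\sum_{t=1}^T\mathbb E\,W_1(\widehat\pi^t,\pi^t)^2\le8\pi M\Big[\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E(\pi^t,\psi_{\theta,t})+\frac{kB\log(1/\rho(\theta))}T+2f_k\Big].$$

For a hidden Markov model and $t>k$, the measure $\pi^{t,k}$ is the filter restarted from $\delta_{U_{t-k}}$. Geometric stability in $W_1$, even in expectation only, then makes $f_k$ decay geometrically. Take $k\asymp\log T$, and let $\Theta$ be a $1/T$-net of a uniformly Lipschitz $p$-parameter family. The bound becomes the bias plus $O(p\log^2T/T)$. The signal itself need not be stationary or mixing.

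## 4. Conclusion

With a suitable reference, the semidual loss satisfies a likelihood inequality for every bounded target. This gives regret bounds without independence and filtering bounds that refer to the true posteriors. The analysis also suggests two changes to OTF: a reference without bottlenecks, and conditioning on a short window of observations.

The results have limits. The state space is compact, and maps are controlled in $L^1(\eta)$, so our bounds complement the $L^2$ bounds of [1] for smooth maps. Theorem 3.3 relies on minorization, whose constant typically worsens with dimension. Theorem 3.5 needs delayed access to the states. We have not addressed the computational cost of (2.5) or (2.6).

## References

1. M. Al-Jarrah, B. Hosseini, N. Jin, M. Martino, A. Taghvaei, *Error analysis of triangular optimal transport maps for filtering*, arXiv:2510.19283.
2. M. Al-Jarrah, N. Jin, B. Hosseini, A. Taghvaei, *Nonlinear filtering with Brenier optimal transport maps*, ICML, 2024.
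3. B. Maurey, *Some deviation inequalities*, Geom. Funct. Anal., 1991.
4. M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal., 1996.
5. S. Bobkov, M. Ledoux, *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities*, Geom. Funct. Anal., 2000.
6. D. Cordero-Erausquin, B. Klartag, *Moment measures*, J. Funct. Anal., 2015.
7. A. Delalande, Q. Mérigot, *Quantitative stability of optimal transport maps under variations of the target measure*, Duke Math. J., 2023.
8. A. Delalande, *Nearly tight convergence bounds for semi-discrete entropic optimal transport*, AISTATS, 2022.
9. C. Letrouit, Q. Mérigot, *Gluing methods for quantitative stability of optimal transport maps*, arXiv:2411.04908.
10. C. Letrouit, T. Manole, *Sharp stability of Brenier potentials and its link to Poincaré inequalities*, arXiv:2610.37659.
11. S. Wang, X. Wang, *One-third Hölder stability of optimal transport maps from log-concave sources*, arXiv:2611.05534.
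12. J.-C. Hütter, P. Rigollet, *Minimax estimation of smooth optimal transport maps*, Ann. Statist., 2021.
13. V. Divol, J. Niles-Weed, A.-A. Pooladian, *Optimal transport map estimation in general function spaces*, Ann. Statist., 2025.
14. A.-A. Pooladian, V. Divol, J. Niles-Weed, *Minimax estimation of discontinuous optimal transport maps: the semi-discrete case*, ICML, 2023.
15. V. Vovk, *A game of prediction with expert advice*, J. Comput. System Sci., 1998.
16. T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson, *Fast rates in statistical and online learning*, J. Mach. Learn. Res., 2015.
17. V. V'yugin, V. Trunov, *Online learning with continuous ranked probability score*, COPA, 2019.
18. A. Korotin, V. V'yugin, E. Burnaev, *Mixability of integral losses: a key to efficient online aggregation of functional and probabilistic forecasts*, Pattern Recognit., 2021.
19. F. Jorgensen, R. Baptista, F. Hoffmann, Y. Marzouk, *Quantitative Wasserstein propagation of chaos for transport ensemble filters*, arXiv:2606.25346.
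20. J. Beh, P. Del Moral, A. Jasra, *Multilevel filtering on manifolds with light Schrödinger bridges*, arXiv:2611.22443.
21. E. Bach, R. Baptista, J. Bröcker, B. Chen, A. Stuart, *Learning probabilistic filters with strictly proper scoring rules*, arXiv:2606.26497.
22. Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math., 1991.
23. J. Tsitsiklis, B. Van Roy, *Feature-based methods for large scale dynamic programming*, Mach. Learn., 1996.
24. M. Weinberger, E. Ordentlich, *On delayed prediction of individual sequences*, IEEE Trans. Inform. Theory, 2002.
25. S. Aida, I. Shigekawa, *Logarithmic Sobolev inequalities and spectral gaps: perturbation theory*, J. Funct. Anal., 1994.
26. D. Cordero-Erausquin, M. Fradelizi, B. Maurey, *The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems*, J. Funct. Anal., 2004.
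27. Y. Ruan, *Sharp conditioning and quantitative stability of optimal transport*, arXiv:2610.07577.
28. A. Suggala, P. Netrapalli, *Online non-convex learning: following the perturbed leader is optimal*, ALT, 2020.
29. T. Zhang, *Information-theoretic upper and lower bounds for statistical estimation*, IEEE Trans. Inform. Theory, 2006.
30. P. Baxendale, P. Chigansky, R. Liptser, *Asymptotic stability of the Wonham filter: ergodic and nonergodic signals*, SIAM J. Control Optim., 2004.

# Supplementary Materials

## SM1. Proofs for Section 2

### SM1.1. Preliminary estimates

Call a probability measure $\eta'\propto e^{-q}\eta$ a *tilt* if $q$ is bounded and $(2R/B)$-Lipschitz. Put $S:=\frac65\sqrt{C_{\rm PI}}$. The definition of $B$ gives
$$\frac{2R}B\sqrt{C_{\rm PI}}\le\frac13,\qquad\frac{2R}BS\le\frac25.\tag{S1}$$
Parts 1 and 2 of the next lemma are standard, in the manner of [25] and [26]. Part 3 is the main estimate.

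**Lemma SM1.1.** *Let $\eta'$ be a tilt, and let $\|\cdot\|$ denote the $L^2(\eta')$ norm.*

1. *$\mathrm{Var}_{\eta'}(f)\le S^2\|\nabla f\|^2$ for bounded Lipschitz $f$.*

*Suppose also that $q$ is smooth, and put $\mathcal L=\Delta-\langle\nabla(V+q),\nabla\rangle$.*

2. *The set $\{\mathcal Lf:f\in C_c^\infty\}$ is dense in the mean-zero subspace of $L^2(\eta')$.*
3. *If $\phi$ is smooth with $|\nabla\phi|\le R$, then for all $f\in C_c^\infty$,*
$$\int\langle\nabla^2\phi\,\nabla f,\nabla f\rangle\,d\eta'\le0.48\,B\,\|\mathcal Lf\|^2.$$

*Proof.* (1) Choose $z$ so that $(f-z)e^{-q/2}$ has $\eta$-mean zero, and apply the Poincaré inequality of $\eta$ to this function. By (S1),
$$\|f-z\|\le\sqrt{C_{\rm PI}}\,\|\nabla f\|+\tfrac16\|f-z\|.$$
Rearranging proves the claim.

(2) Let $g\in L^2(\eta')$ be orthogonal to every $\mathcal Lf$. By elliptic regularity, $g$ is smooth and $\mathcal Lg=0$. For $\chi\in C_c^\infty$, integration by parts gives $\|\nabla(\chi g)\|=\|g\nabla\chi\|$. Take cutoffs that equal one on growing balls and satisfy $\sup|\nabla\chi|\to0$. It follows that $g$ is constant.

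(3) For any smooth $F$,
$$\langle\nabla^2F\,\nabla f,\nabla f\rangle=\big\langle\nabla\langle\nabla F,\nabla f\rangle,\nabla f\big\rangle-\langle\nabla^2f\,\nabla F,\nabla f\rangle.$$
Integrate the first term by parts. With the Hilbert–Schmidt norm on matrices, we obtain
$$\Big|\int\langle\nabla^2F\,\nabla f,\nabla f\rangle\,d\eta'\Big|\le\sup|\nabla F|\ \|\nabla f\|\,\big(\|\mathcal Lf\|+\|\nabla^2f\|\big).\tag{S2}$$

By part 1, $\|\nabla f\|^2=-\int(f-\eta'(f))\mathcal Lf\,d\eta'\le S\|\nabla f\|\|\mathcal Lf\|$. The case $\mathcal Lf=0$ is therefore trivial, and we normalize $\|\mathcal Lf\|=1$. Then $\|\nabla f\|\le S$.

Put $H=\|\nabla^2f\|$. Bochner's formula reads
$$1=H^2+\int\langle(\nabla^2V+\nabla^2q)\nabla f,\nabla f\rangle\,d\eta'.$$
Bound the $q$ term by (S2) and (S1). This gives
$$H^2\le1+\kappa S^2+\tfrac25(1+H),\qquad\text{that is,}\qquad(H+1)(H-\tfrac75)\le\kappa S^2.$$
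Hence $H\le\frac75+S\sqrt\kappa$. Now (S2) with $F=\phi$ gives the bound $RS(\frac{12}5+S\sqrt\kappa)=0.48B$. ∎

Fix $\sigma\in\mathcal P(\mathcal U)$ with full support, and let $\varepsilon>0$. For $\psi\in C(\mathcal U)$ define
$$\phi(x)=\varepsilon\log\int e^{(\langle x,u\rangle-\psi(u))/\varepsilon}\,\sigma(du),\qquad p_x(du)=e^{(\langle x,u\rangle-\psi(u)-\phi(x))/\varepsilon}\,\sigma(du).\tag{S3}$$
Then $\phi$ is smooth, $|\nabla\phi|\le R$, and $\nabla^2\phi(x)=\varepsilon^{-1}\mathrm{Cov}_{p_x}(u)$.

**Lemma SM1.2.** *Let $\eta'$ be a smooth tilt, let $(X,U)\sim\eta'(dx)p_x(du)$, and let $v\in C(\mathcal U)$. Put $g(x)=p_x(v)$ and $D=\varepsilon^{-1}\int\mathrm{Var}_{p_x}(v)\,d\eta'$. Then*
$$\mathrm{Var}\,g(X)\le0.48B\,D,\qquad\mathrm{Var}\,v(U)\le(0.48B+\varepsilon)D.$$

*Proof.* We have $\nabla g=\varepsilon^{-1}\mathrm{Cov}_{p_x}(u,v)$. Cauchy–Schwarz under $p_x$ gives
$$\langle\nabla g,\nabla f\rangle^2\le\varepsilon^{-1}\mathrm{Var}_{p_x}(v)\,\langle\nabla^2\phi\,\nabla f,\nabla f\rangle.$$
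By Lemma SM1.1(3), every $f\in C_c^\infty$ therefore satisfies
$$-\int g\,\mathcal Lf\,d\eta'=\int\langle\nabla g,\nabla f\rangle\,d\eta'\le\sqrt{0.48BD}\ \|\mathcal Lf\|.$$
Lemma SM1.1(2) yields the first claim. The second follows from $\mathrm{Var}\,v(U)=\mathrm{Var}\,g(X)+\varepsilon D$. ∎

The last lemma converts an objective gap into a distance between maps. Bounds of this kind are known; see [27] and its references, and the stability argument in [28]. We give a short proof with explicit constants.

**Lemma SM1.3.** *Suppose that $\psi_0$, $\psi_1$ and $\psi_{\rm mid}=(\psi_0+\psi_1)/2$ are potentials. Then*
$$J(\psi_0,\psi_1):=\eta\Big(\frac{\psi_0^*+\psi_1^*}2-\psi_{\rm mid}^*\Big)\ \ge\ \frac{\|T_{\psi_0}-T_{\psi_1}\|^2_{L^1(\eta)}}{8\pi M}.$$

*Proof.* Let $\phi$ be convex and $R$-Lipschitz. Put $\phi_s(x)=\mathbb E\,\phi(x+sG)$, where $G$ is standard Gaussian. Then $\partial_s\phi_s=s\Delta\phi_s$, and
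$$\eta(\Delta\phi_s)=\eta(\langle\nabla\phi_s,\nabla V\rangle)\le M.$$
Hence $\eta(\phi_s-\phi)\le s^2M/2$.

Fix a point $x$ where $\phi$ is differentiable. The function $D_x(e)=\phi(x+e)-\phi(x)-\langle\nabla\phi(x),e\rangle$ is convex and nonnegative. If $|e|=r$ and $s=r\sqrt{\pi/2}$, then $e=\mathbb E[sG\mid\langle G,e\rangle>0]$. Jensen's inequality gives
$$D_x(e)\le2\,\mathbb ED_x(sG)=2(\phi_s-\phi)(x)=:\omega_\phi(x),\qquad\eta(\omega_\phi)\le\tfrac\pi2r^2M.$$

For every $e$ we have $2\psi_{\rm mid}^*(x)\le\psi_0^*(x+e)+\psi_1^*(x-e)$. Take $e$ of length $r$ in the direction of $T_{\psi_1}(x)-T_{\psi_0}(x)$, or in any direction if this vector vanishes. Then
$$\psi_0^*+\psi_1^*-2\psi_{\rm mid}^*\ge r\,|T_{\psi_0}-T_{\psi_1}|-\omega_{\psi_0^*}-\omega_{\psi_1^*}.$$
Integrate, and choose $r=\|T_{\psi_0}-T_{\psi_1}\|_{L^1(\eta)}/(2\pi M)$. ∎

### SM1.2. Proof of Theorem 2.2

*Step 1: reduction to continuous potentials.* Write $U=T_{\psi_0}(X')$, where $X'\sim\eta$ is independent of $X$. Replace both potentials by their envelopes $\psi_i^\Lambda$. By (2.1), the conjugates and their gradients are unchanged on $\{|x|<\Lambda\}$. The corresponding variables $Z^\Lambda$ thus converge almost surely to $Z$, and the maps converge in $L^1(\eta)$. By Fatou's lemma, it suffices to treat $\psi_0,\psi_1\in C(\mathcal U)$.

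*Step 2: proof of (2.2).* For $t\in[0,1]$ set
$$\psi_t=-B\log\big((1-t)e^{-\psi_0/B}+te^{-\psi_1/B}\big),\qquad\text{so that}\qquad\ddot\psi_t=\dot\psi_t^2/B.$$
Take $\varepsilon\le0.04B$, and define $\phi_t$ and $p_{t,x}$ from $\psi_t$ by (S3). Put
$$F(t)=-B\log\eta\big(e^{-(\phi_t-\phi_0)/B}\big),\qquad\eta_t\propto e^{-(\phi_t-\phi_0)/B}\eta.$$
We have $|\phi_t-\phi_0|\le\sup|\psi_t-\psi_0|$ and $|\nabla(\phi_t-\phi_0)|\le2R$, so $\eta_t$ is a smooth tilt. Differentiating (S3) gives
$$\dot\phi_t(x)=-p_{t,x}(\dot\psi_t),\qquad\ddot\phi_t(x)=\varepsilon^{-1}\mathrm{Var}_{p_{t,x}}(\dot\psi_t)-p_{t,x}(\ddot\psi_t).$$
Both are bounded uniformly in $(t,x)$, so we may differentiate $F$ under the integral.

Use the notation of Lemma SM1.2 with $\eta'=\eta_t$, $\psi=\psi_t$ and $v=\dot\psi_t$. Then
$$F'=-\mathbb E\,v(U),\qquad F''=D-\frac{\mathbb E\,v(U)^2}B-\frac{\mathrm{Var}\,g(X)}B.$$
That lemma now gives
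$$F''+\frac{(F')^2}B=D-\frac{\mathrm{Var}\,v(U)+\mathrm{Var}\,g(X)}B\ge D\Big(1-\frac{0.96B+\varepsilon}B\Big)\ge0.$$
So $e^{F/B}$ is convex on $[0,1]$. Since $F(0)=0$, we get $e^{F(1)/B}\ge1+F'(0)/B$. Because $\dot\psi_0=B(1-e^{-(\psi_1-\psi_0)/B})$, this says
$$\eta\big(e^{-(\phi_1-\phi_0)/B}\big)\int p_{0,x}\big(e^{-(\psi_1-\psi_0)/B}\big)\,\eta(dx)\le1.$$

Let $\varepsilon\to0$. Since $\sigma$ has full support, $\phi_i\to\psi_i^*$ pointwise, and $p_{0,x}\to\delta_{T_{\psi_0}(x)}$ weakly wherever the maximizer is unique. Bounded convergence gives (2.2).

Applying Jensen's inequality to the $X$ factor of (2.2) yields, for all potentials,
$$\nu_{\psi_0}\big(e^{-(\ell_{\psi_1}-\ell_{\psi_0})/B}\big)\le1.\tag{S4}$$

*Step 3: proof of (2.3).* Put $q=\big(\psi_1^*-\psi_0^*-\eta(\psi_1^*-\psi_0^*)\big)/B$, and define
$$\alpha(s)=\log\eta(e^{-sq}),\qquad\beta(s)=\log\nu_{\psi_0}\big(e^{-s(\ell_{\psi_1}-\ell_{\psi_0})/B}\big).$$
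Both functions are convex and vanish at zero, and $\log\mathbb Ee^{-sZ/B}=\alpha(s)+\beta(s)$. By (2.2) and convexity,
$$\alpha(\tfrac12)+\beta(\tfrac12)\le0.$$
Next, $\ell_{\psi_{\rm mid}}=(\ell_{\psi_0}+\ell_{\psi_1})/2-J(\psi_0,\psi_1)$. Applying (S4) to the pair $(\psi_0,\psi_{\rm mid})$ gives
$$\beta(\tfrac12)\le-J(\psi_0,\psi_1)/B.$$

For $s\in[0,1]$, the measure proportional to $e^{-sq}\eta$ is a tilt. Let $\mathbb E_s$ be its expectation and $\bar q=q-\mathbb E_sq$. Lemma SM1.1(1), applied to $\bar q$ and to $\bar q^2$, together with (S1) gives
$$\mathbb E_s\bar q^2\le0.16,\qquad\mathbb E_s\bar q^4\le0.64\,\mathbb E_s\bar q^2+(\mathbb E_s\bar q^2)^2\le\mathbb E_s\bar q^2.$$
By Cauchy–Schwarz, $|\alpha'''|=|\mathbb E_s\bar q^3|\le\mathbb E_s\bar q^2=\alpha''$. Hence $\alpha''(s/2)\le e^{1/4}\alpha''(s)$ for $s\le1/2$. Since $\alpha'(0)=0$,
$$\alpha(\tfrac14)=\tfrac14\int_0^{1/2}(\tfrac12-s)\,\alpha''(s/2)\,ds\le\tfrac{e^{1/4}}4\,\alpha(\tfrac12)\le\tfrac13\,\alpha(\tfrac12).$$
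Combining these bounds,
$$\alpha(\tfrac14)+\beta(\tfrac14)\le\tfrac13\alpha(\tfrac12)+\tfrac12\beta(\tfrac12)\le\tfrac16\beta(\tfrac12)\le-\frac{J(\psi_0,\psi_1)}{6B}.$$
Lemma SM1.3 completes the proof. ∎

### SM1.3. Proof of Corollary 2.4

(1) The first inequality follows by coupling through $\eta$. For the second, assume $\mathcal E(\nu,\psi)<\infty$. Then $(\psi+\psi^\dagger)/2$ is a potential, and
$$0\le\mathcal E\big(\nu,\tfrac12(\psi+\psi^\dagger)\big)=\tfrac12\mathcal E(\nu,\psi)-J(\psi,\psi^\dagger).$$
Now apply Lemma SM1.3. For the third, put $f=(\ell_\psi-\ell_{\psi^\dagger})/B$. Inequality (S4) for the pair $(\psi,\psi^\dagger)$ gives $\nu_\psi(e^f)\le1$. The Donsker–Varadhan inequality then gives $\nu(f)\le\mathrm{KL}(\nu\|\nu_\psi)$.

(2) The functionals $-\frac12W_2^2(\eta,\cdot)$ and $\mathcal C$ differ by an affine functional. Let $\nu=\sum_i\lambda_i\nu_i$ be a finite mixture of measures with finite entropy relative to $m$. By part 1,
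$$\mathcal C(\nu)-\sum_i\lambda_i\mathcal C(\nu_i)=\sum_i\lambda_i\,\mathcal E(\nu_i,\psi^\dagger[\nu])\le B\sum_i\lambda_i\,\mathrm{KL}(\nu_i\|\nu).$$
The last sum equals $\sum_i\lambda_i\mathrm{KL}(\nu_i\|m)-\mathrm{KL}(\nu\|m)$, which proves convexity.

(3) Assume $\mathcal E(\nu,\psi)<\infty$, and let $\nu''=2\nu-\nu'$. This is a probability measure. Linearity of $\nu\mapsto\nu(\ell_\psi)$ gives
$$\mathcal E(\nu',\psi)+\mathcal E(\nu'',\psi)=2\,\mathcal E(\nu,\psi)+\mathcal E(\nu',\psi^\dagger[\nu])+\mathcal E(\nu'',\psi^\dagger[\nu]).$$
By part 1 and $\mathrm{KL}\le\chi^2$, each of the last two terms is at most $B\epsilon^2$. Finally, $\mathcal E(\nu'',\psi)\ge0$.

(4) The losses have a common lower bound, so the series in (2.4) converges uniformly and $\bar\psi$ is continuous. Apply (S4) to each pair $(\bar\psi,\psi_\theta)$ and average with weights $\rho$:
$$1\ge\nu_{\bar\psi}\big(e^{(\ell_{\bar\psi}-\bar\psi)/B}\big)=e^{\eta(\bar\psi^*)/B}.$$
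Thus $\ell_{\bar\psi}-\bar\psi=\eta(\bar\psi^*)\le0$. ∎

### SM1.4. Proof of Theorem 2.5

Given mixability, this is Vovk's argument [15]. Put
$$A_i=\sum_\theta\rho(\theta)\exp\Big(-\frac1B\sum_{j\le i}\ell_{\psi_{\theta,j}}(u_j)\Big),\qquad A_0=1.$$
By Corollary 2.4(4), $\ell_{\widehat\psi_i}(u_i)\le\widehat\psi_i(u_i)=-B\log(A_i/A_{i-1})$. Sum over $i$, and bound $A_N$ from below by its $\theta$ term. ∎

### SM1.5. Proof of Corollary 2.6

We use the exponential-moment argument of [29]. Let $\psi^\dagger(y,\cdot)=\psi^\dagger[\nu(\cdot\mid y)]$, and let $\widehat Z_\psi$ be the objective in (2.6) at $\psi$ minus its value at $\psi^\dagger$. By (2.2), $\widehat Z_\psi$ has an integrable negative part. Its mean is the integrated excess risk of $\psi$. Put
$$d_y(\psi)=\|T_{\psi(y,\cdot)}-T^\dagger(y,\cdot)\|_{L^1(\eta)},\qquad d(\psi)^2=\int d_y(\psi)^2\,d\nu_{\mathcal Y}.$$

Since $d_y\le2R$ and $BM\ge6R^2$, the number $z=d_y^2/(48\pi BM)$ is below $0.01$. Thus $e^{-z}\le1-0.99z$. Integrate (2.3) over $y$ and use the independence of the samples:
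$$\mathbb E\exp\Big[\frac N{4B}\Big(\frac{d(\psi)^2}{40M}-\widehat Z_\psi\Big)\Big]\le1.$$
Let $\mathcal F_\delta\subset\mathcal F$ be a minimal $\delta$-net. Summing over it and applying Jensen's inequality gives
$$\mathbb E\max_{\psi\in\mathcal F_\delta}\Big(\frac{d(\psi)^2}{40M}-\widehat Z_\psi\Big)\le\frac{4B\log\mathcal N(\delta,\mathcal F)}N.$$

Choose $\tilde\psi\in\mathcal F_\delta$ within $\delta$ of $\widehat\psi$. Conjugation does not increase supremum distances, so $\widehat Z_{\tilde\psi}\le\widehat Z_\psi+2\delta$ for every $\psi\in\mathcal F$. Therefore
$$\mathbb E\,d(\tilde\psi)^2\le40M\Big(\inf_{\psi\in\mathcal F}\mathbb E\widehat Z_\psi+2\delta+\frac{4B\log\mathcal N(\delta,\mathcal F)}N\Big).$$
For each $y$ we have $J(\widehat\psi(y,\cdot),\tilde\psi(y,\cdot))\le\delta/2$. Lemma SM1.3 then gives $d(\widehat\psi)^2\le2d(\tilde\psi)^2+8\pi M\delta$. Combine the last two bounds and optimize over $\delta$. ∎

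## SM2. Proofs for Section 3

### SM2.1. Proof of Proposition 3.1

The coordinate $U_t(2)$ is standard normal and independent of $(U_t(1),Y_{1:t})$. Hence the true forecast is always $N(0,\mathrm{diag}(145,1))$, and the true posterior is
$$N\big((\tfrac34Y_t,0),\ \mathrm{diag}(\tfrac{145}4,1)\big).$$
The Brenier map between them is $\nabla_v\phi_0(Y_t,\cdot)$.

Let $\theta_t$ be the fitted parameter, with $\theta_0=0$. By induction, the second marginal of $\widehat\pi^t$ is $N(\theta_t,1)$, and the next forecast is $N((12\theta_t,0),\mathrm{diag}(145,1))$. In particular, $W_1(\widehat\pi^t,\pi^t)\ge|\theta_t|$.

The conjugate of $\phi_\theta$ is
$$\phi_\theta^*(y,u)=(u_1-\tfrac34y-\theta)^2+\tfrac12(u_2-\theta)^2.$$
The algorithm minimizes the sample mean of $\phi_\theta(y,v)+\phi_\theta^*(y,u)$. Here $u$ and $v$ are independent draws from its forecast, and $y\sim h(\cdot\mid u)$. The unconstrained minimizer is the sample mean of
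$$\tfrac13\big[2(u_1-\tfrac34y)+u_2-v_1-v_2\big].$$
This variable is Gaussian with mean $-2\theta_t$ and variance $292/9$. Consequently $\theta_{t+1}$ is the projection of $-2\theta_t+\xi_{t+1}$ onto $[-1,1]$, where the $\xi_t$ are independent $N(0,\varsigma^2)$ variables and $\varsigma^2=292/(9N)$.

Given $|\theta_t|=z$, the variable $|\theta_{t+1}|$ has the law of $\min\{1,|2z+\xi_1|\}$. This law is stochastically increasing in $z$. Since the chain starts at zero, $\mathbb E|\theta_t|$ is nondecreasing in $t$.

Let $\zeta_t$ follow the same recursion without projection. It is centered Gaussian with variance $s_t^2=4s_{t-1}^2+\varsigma^2$. The first time $t_*$ at which $s_t\ge1/20$ satisfies $t_*\le1+\log_4N$, and
$$\mathbb P(|\zeta_{t_*}|\ge1/40)\ge0.6.$$

If $t_*=1$, the same bound holds for $\theta_1$. Otherwise $s_{t_*}^2\le1/80$. By Chebyshev's inequality, the projection is then active at some time up to $t_*$ with probability at most $\sum_{t\le t_*}s_t^2\le1/60$. In both cases
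$$\mathbb E|\theta_{t_*}|\ge\frac{0.6-1/60}{40}>\frac1{70}.\qquad∎$$

### SM2.2. Proof of Theorem 3.3

We first state a forgetting estimate, proved by the backward-kernel method of [30].

**Lemma SM2.1.** *Suppose that Assumption 3.2 holds, and let $\mu,\mu'\in\mathcal P(\mathcal U)$. For a window of length $w$, we have $c^2\le dP^{\mathcal Y}_{\mu'}/dP^{\mathcal Y}_\mu\le c^{-2}$. For almost every $y$,*
$$\Big|\frac{d\mathcal T_y[\mu']}{d\mathcal T_y[\mu]}-1\Big|\le\varrho_w\,W_1(\mu,\mu'),\qquad\varrho_w:=2Lc^{-3}(1-c^2)^{w-1}.$$

*Proof.* Index the window by $1,\dots,w$. Changing $\mu$ to $\mu'$ multiplies the law of $(U_{1:w},Y_{1:w})$ by $r(U_1)$, where
$$r(u')=\frac{\int p(u,u')\,\mu'(du)}{\int p(u,u')\,\mu(du)}\in[c^2,c^{-2}],\qquad|r-1|\le\frac Lc\,W_1(\mu,\mu').$$
This proves the first claim. By Bayes' formula,
$$\frac{d\mathcal T_y[\mu']}{d\mathcal T_y[\mu]}(u)=\frac{\mathbb E_\mu[r(U_1)\mid Y_{1:w}=y,\ U_w=u]}{\mathbb E_\mu[r(U_1)\mid Y_{1:w}=y]}.$$

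Let $\mu_j=\mathrm{Law}_\mu(U_j\mid Y_{1:j})$. Given $Y_{1:w}$, the reversed sequence $U_w,\dots,U_1$ is Markov, with kernels
$$\frac{p(u,u')\,\mu_j(du)}{\int p(\tilde u,u')\,\mu_j(d\tilde u)}\ \ge\ c^2\mu_j(du).$$
Each kernel contracts oscillations by the factor $1-c^2$. The oscillation of the numerator in $u$ is therefore at most $2Lc^{-1}(1-c^2)^{w-1}W_1(\mu,\mu')$. The denominator is an average of the numerator and is at least $c^2$. ∎

*Proof of Theorem 3.3.* Put $e_t=W_1(\widehat\pi^t,\pi^t)$ and $r_N=\sup_tr_N(\mathcal F_t)$. Condition (3.2) gives $\varrho_w\le c/(51\sqrt{BM})$. Since $e_s\le2R$, the number $\epsilon:=\varrho_we_s$ is at most one. If $t\le w$, then $\widehat\pi^s=\pi^s$, and the estimates below hold with $\epsilon=0$.

Condition on the $\sigma$-field $\mathcal G_s$ generated by $Y_{1:s}$ and the training samples used up to time $s$. The real window has conditional law $P^{\mathcal Y}_{\pi^s}$ and is conditionally independent of the samples drawn at time $t$. Let $b_t$ be the infimum inside the expectation in (3.1).

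By Lemma SM2.1 and Corollary 2.4(3), the bias under the training law satisfies
$$\inf_{\psi\in\mathcal F_t}\int\mathcal E\big(\mathcal T_y[\widehat\pi^s],\psi(y,\cdot)\big)\,P^{\mathcal Y}_{\widehat\pi^s}(dy)\le2c^{-2}b_t+2B\epsilon^2.$$
Apply Corollary 2.6 with $\nu=P_{\widehat\pi^s}$. Then pass to the law of the real window, at the cost of a factor $c^{-2}$:
$$\mathbb E\big[W_1\big(\widehat\pi^t,\mathcal T_{Y_{s+1:t}}[\widehat\pi^s]\big)^2\,\big|\,\mathcal G_s\big]\le320Mc^{-2}\big(2c^{-2}b_t+2B\epsilon^2+r_N\big).$$

Lemma SM2.1 also gives $W_1(\mathcal T_{Y_{s+1:t}}[\widehat\pi^s],\pi^t)\le R\epsilon$. Using the triangle inequality and $R^2\le BM/6$, we obtain
$$\mathbb Ee_t^2\le1280Mc^{-4}(b+r_N)+1281\,c^{-2}BM\varrho_w^2\,\mathbb Ee_s^2.$$
The coefficient of $\mathbb Ee_s^2$ is at most $1281/51^2<1/2$. Induction from $e_0=0$ proves the theorem. ∎

### SM2.3. Proof of Theorem 3.5

Apply Theorem 2.5 on each of the $k$ residue classes, add the results, and take expectations:
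$$\sum_t\mathbb E\,\ell_{\widehat\psi_t}(U_t)\le\sum_t\mathbb E\,\ell_{\psi_{\theta,t}}(U_t)+kB\log\frac1{\rho(\theta)}.$$
The potential $\widehat\psi_t$ is a function of $(Y_{1:t},U_{1:t-k})$, while $\psi_{\theta,t}$ is a function of $Y_{1:t}$. Conditioning each side accordingly gives
$$\sum_t\mathbb E\,\mathcal E(\pi^{t,k},\widehat\psi_t)\le\sum_t\big[\mathbb E\,\mathcal E(\pi^t,\psi_{\theta,t})+g_t\big]+kB\log\frac1{\rho(\theta)},\tag{S5}$$
where $g_t=\mathbb E\,\mathcal C(\pi^t)-\mathbb E\,\mathcal C(\pi^{t,k})$.

Since $\mathbb E[\pi^{t,k}\mid Y_{1:t}]=\pi^t$, we also have
$$g_t=\mathbb E\,\mathcal E\big(\pi^{t,k},\psi^\dagger[\pi^t]\big).$$
Corollary 2.4(1) bounds this by $B\,\mathbb E\,\mathrm{KL}(\pi^{t,k}\|\pi^t)$. Gluing couplings and applying Cauchy–Schwarz shows that $\mathcal C$ is $\eta(|x|^2)^{1/2}$-Lipschitz in $W_2$. Together these bounds give $\sum_tg_t\le Tf_k$.

Finally, the triangle inequality through $\pi^{t,k}$ and Corollary 2.4(1) give
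$$\mathbb E\,W_1(\widehat\pi^t,\pi^t)^2\le8\pi M\big[\mathbb E\,\mathcal E(\pi^{t,k},\widehat\psi_t)+g_t\big].$$
Sum over $t$, insert (S5), and divide by $T$. ∎
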